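# Estimation and Testing of the Error Correlation Range in Nonparametric Regression: Minimax Rates for Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonparametric regression with correlated errors, one often needs the distance beyond which the errors are uncorrelated. We find the minimax rate for estimating and testing this range from one random-design sample in $D$ dimensions, with unknown regression function, design density and covariance function. The errors are Gaussian and isotropic, may have a nugget, and have a range of order $n^{-\alpha/D}$, $0\le\alpha\le1$. Their spectral density is $O(\|\omega\|^{-D-2\nu})$, and their covariance vanishes no faster than the $\gamma$th power of the distance to the range. The regression function has Hölder smoothness $s>\gamma/2$, $s\ge D/2$.

Put $q=2\gamma+1-2D-4\nu$. The optimal relative error is $n^{-(2-\alpha)/(2\gamma+1)}$, plus $n^{-\alpha/q}$ if $q>0$, except that uniform consistency is impossible when $\alpha=q=0$. The lower bounds require the constant in the vanishing condition to be small. We also give a test with finite-sample level for arbitrary Gaussian errors, given a Hölder bound on the regression function. It is optimal up to logarithms when $\alpha>0$. A smoother covariance allows faster rates: the range of the spherical model is estimated with relative error $n^{-1/2}$ in the plane for every $\alpha<1$, and $n^{-5/8}$ in three dimensions for $\alpha=0$.

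## 1 Introduction

Let $X_1,\dots,X_n$ be independent points of $\mathcal X=[0,1]^D$ with density $f$, and write $X=(X_1,\dots,X_n)$ and $d_{ij}=\|X_i-X_j\|$. We consider the model
$$
Y_i=\mu(X_i)+\varepsilon_i,\qquad \operatorname{Cov}(\varepsilon_i,\varepsilon_j\mid X)=C(d_{ij}/r)+\tau^2I(i=j),\qquad r=n^{-\alpha/D}.\tag{1}
$$
Given $X$, the errors are centred and jointly Gaussian. The functions $\mu$, $f$, $C$ and the nugget variance $\tau^2$ are unknown. The *range* $R$ is the smallest number such that $C$ vanishes on $[R,\infty)$, so errors at distance $rR$ or more are independent. The value $\alpha=1$ gives short-range dependence. The value $\alpha=0$ gives fixed-domain asymptotics, in which one realization of one random field is sampled ever more densely.

Regression with correlated errors is reviewed by Opsomer et al. [1]. De Brabanter et al. [2] selected bandwidths under short-range dependence. Liu and Kong [3] treated $0<\alpha\le1$ with a kernel that ignores observations close to the point of estimation, and the radius to be ignored is governed by the range. They also estimated $C$ by smoothing products of residuals, following Hall et al. [4]. They left open the construction of a test for where the correlation reaches zero. Their error bound for $C$ is a power of $n^{-\alpha}$, which gives less and less information about the range as the correlation strengthens. Tests of $m$-dependence exist for time series [5], but we know of no minimax theory for the range.

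The fixed-domain literature is mostly negative. The usual estimators of the mean and variogram are inconsistent [6], and the Matérn scale parameter cannot be estimated consistently for $D\le3$ [7], although the nugget can [8]. Bevilacqua et al. [9] proved, for $D\le3$, that the support radius of a generalized Wendland covariance is also not estimable when the covariance vanishes fast enough at that radius. On the other hand, the singularity of the triangular and spherical models at their range is known to affect infill behaviour [10, 11] and to make the likelihood irregular [12]. That such a singularity carries information is therefore an old observation. Our aim is to determine how much it carries when nothing else is known.

Our first contribution is the minimax rate, under assumptions A1–A3 below, for all $\alpha\in[0,1]$. When $q<0$, the range is estimated as accurately as if the products $\varepsilon_i\varepsilon_j$ for the roughly $n^{2-\alpha}$ nearby pairs were independent. Stronger correlation then makes the problem easier. The threshold $q=0$ coincides with the one in [9], so their condition cannot be lowered. We also obtain the faster optimal rate for covariances with a smooth edge, when $q<0$, $\gamma>1/2$ and $\alpha<1$. Our second contribution is a test of the kind requested in [3], whose level does not depend on any bound for the error covariance.

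The main device is a pair of residuals, each predicted from data on the side facing away from the other. Its ingredients are polynomial-annihilating increments [13] and one-sided prediction [14]. It turns the problem into that of locating a cusp in a regression function. For independent data, the rate $n^{-1/(2\gamma+1)}$ in that problem appears in [15, 16], and its improvement under extra smoothness in [17].

Section 2 presents the estimators and their rates, and Section 3 the test. Section 4 applies the results to standard covariance models, and Section 5 lists open questions. Proofs are in the Appendix.

## 2 Estimation of the Range

### 2.1 Method and theoretical properties

For a function $\phi$ on $[0,\infty)$, let $\mathcal F\phi(\omega)=\int_{\mathbb R^D}\phi(\|x\|)e^{-i\omega^Tx}dx$. We write $\lesssim$ for an inequality up to a constant that is uniform over the model class and over large $n$, and $\asymp$ when it holds in both directions. The letter $c$ denotes small positive constants. Fix $\nu,\gamma,s,a>0$, $A\ge1$, $0<R_1<R_2\le1/2$ and $0<\eta\le R_1/4$.

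**A1:** $A^{-1}\le f\le A$, $0\le\tau\le A$, $C$ is continuous, and $0\le\mathcal FC(\omega)\le A(1+\|\omega\|)^{-D-2\nu}$.

**A2:** $R\in[R_1,R_2]$, and $|C(x)|\ge a(R-x)^\gamma$ for $R-\eta\le x\le R$.

**A3:** $s>\gamma/2$ and $s\ge D/2$. The Taylor polynomial $\mu_x$ of $\mu$ at $x$, of degree $\lceil s\rceil-1$, satisfies $|\mu(y)-\mu_x(y)|\le A\|y-x\|^s$ for all $x,y\in\mathcal X$.

Let $\Theta$ be the set of $(f,\mu,C,\tau)$ satisfying A1–A3. Assumption A1 says that the correlated part of the error is at least as smooth as a Matérn field of order $\nu$. Assumption A2 prevents the covariance from being undetectably small just inside the range. Together they force
$$
\gamma\ge2\nu+(D-1)/2,\tag{2}
$$
as shown in Appendix A.3, and we assume (2) throughout. Assumption A3 admits twice continuously differentiable $\mu$ whenever $D\le4$ and $\gamma<4$.

Fix an integer $p\ge\max(s,\nu+D/2)$ and put $K=8+\lceil2\sqrt D\rceil$. Given a width $b>0$, tile $\mathbb R^D$ with cubic cells of side
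$$
g=\max\{b,\ (n^{-1}\log^3n)^{1/D}\}.
$$
Let $Q_i$ be the cell containing $X_i$, and let $Q_i^\pm=Q_i\pm Kg\,\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector. Fit a polynomial of degree $p$ by least squares to the data in $Q_i^\pm$, and evaluate it at $X_i$. This gives two *one-sided residuals*
$$
\hat\varepsilon_i^{\pm}=Y_i-\sum_ku_{ik}^{\pm}Y_k .
$$

For a cube $B\subset\mathcal X$ and $t>0$, let $\mathcal P$ be the set of pairs $(i,j)$ such that
$$
t\le d_{ij}\le t+b/2,\qquad \mathbf e_1^T(X_j-X_i)\ge d_{ij}/2,
$$
the cells $Q_i,Q_i^-,Q_j,Q_j^+$ lie in $B$, and the fits on $Q_i^-$ and $Q_j^+$ are unique. With $M=|\mathcal P|$ and $y_{ij}=(d_{ij}-t)/b$, define
$$
T_B(t,b;w)=\frac1M\sum_{(i,j)\in\mathcal P}w(y_{ij})\,\hat\varepsilon_i^-\hat\varepsilon_j^+ .
$$
We omit $B$ when $B=\mathcal X$, and $w$ when $w=1$. We also put
$$
\Xi_B(t,b)=\frac1M\sum_{(i,j)\in\mathcal P}m_i^-m_j^+,\qquad m_i^\pm=A\sum_k|u_{ik}^\pm|\,d_{ik}^s .
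$$
Both quantities are set to zero if $M=0$.

To see why one-sided residuals are useful, project onto the direction from $X_i$ to $X_j$. Replacing $X_i$ by a point of $Q_i^-$ increases the projected separation by at least $Kg/2-\sqrt Dg\ge4b$. So does replacing $X_j$ by a point of $Q_j^+$. Hence, if errors at distance $t+4b$ or more are uncorrelated, then
$$
\operatorname{Cov}(\hat\varepsilon_i^-,\hat\varepsilon_j^+\mid X)=\operatorname{Cov}(\varepsilon_i,\varepsilon_j\mid X)
$$
exactly. The fit reproduces $\mu_{X_i}$, so $|\mathrm E(\hat\varepsilon_i^\pm\mid X)|\le m_i^\pm$. For $|w|\le1$ we obtain
$$
\Big|\mathrm E\{T_B(t,b;w)\mid X\}-\frac1M\sum_{\mathcal P}w(y_{ij})\operatorname{Cov}(\varepsilon_i,\varepsilon_j\mid X)\Big|\le\Xi_B(t,b).\tag{3}
$$
Thus the residuals remove the trend and the low frequencies of the noise, while leaving the covariance near the range unchanged.

Say that $(t,b)$ *rejects* if $|T(t,b)|>\frac a2\{b/(2r)\}^\gamma$. The estimator is computed as follows.

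**Step 1.** Put $b_0=r/\log n$. Let $t_0$ be the largest multiple of $b_0$ in $[rR_1/2,rR_2]$ such that $(t_0,b_0)$ rejects. If there is none, put $t_0=rR_1$.

**Step 2.** For $l=1,2,\dots$, put $b_l=2^{-l}b_0$. Let $t_l$ be the larger of the points $t\in\{t_{l-1}+b_l,\ t_{l-1}+2b_l\}$ for which $(t,b_l)$ rejects. If neither does, put $t_l=t_{l-1}$.

**Step 3.** Stop once $b_l\le rn^{-2}$, and return $\hat R=t_l/r$.

Define $q=2\gamma+1-2D-4\nu$ and
$$
\delta_n=n^{-\frac{2-\alpha}{2\gamma+1}}+\begin{cases}n^{-\alpha/q},&q>0,\\ 1,&q=0\text{ and }\alpha=0,\\ 0,&\text{otherwise.}\end{cases}
$$

**Theorem 1.** *Let $0\le\alpha\le1$.*

*(a) The estimator satisfies*
$$
\lim_{L\to\infty}\limsup_{n\to\infty}\sup_\Theta\mathrm P(|\hat R-R|>L\delta_n)=0 .
$$

*(b) Fix $R_0\in(R_1,R_2)$ and let $a$ be sufficiently small. There is $c>0$ such that, for large $n$, every test of $R\le R_0$ against $R\ge R_0+c\delta_n$ has worst-case error probabilities over $\Theta$ that sum to at least $1/2$. Consequently every estimator $\tilde R$ satisfies*
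$$
\sup_\Theta\mathrm P(|\tilde R-R|\ge c\delta_n/2)\ge1/4 .
$$

Comparing $\hat R$ with $R_0+L\delta_n$ gives a test, so $\delta_n$ is the minimax rate for both estimation and testing. The lower bound already holds with $\mu=0$, $f=1$ and $\tau=1$ known. Not knowing the trend and the design density therefore costs nothing in rate.

The two terms of $\delta_n$ have different sources. At relative width $\delta=b/r$, the signal in $T$ has order at least $\delta^\gamma$, and the noise has order at most
$$
\sigma(\delta)=(n^{2-\alpha}\delta)^{-1/2}+n^{-\alpha/2}\delta^{D+2\nu-1/2}.
$$
The first part comes from the nugget and the second from the correlated field. The squared noise-to-signal ratio is
$$
v(\delta)=\sigma(\delta)^2\delta^{-2\gamma}\asymp n^{\alpha-2}\delta^{-2\gamma-1}+n^{-\alpha}\delta^{-q}.\tag{4}
$$
If $q<0$, the contribution of the field decreases as the width shrinks, so one realization suffices. Theorem 1 shows that, for small $a$, the range is uniformly consistently estimable at $\alpha=0$ if and only if $q<0$.

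### 2.2 Covariance functions with a smooth edge

Standard models satisfy more than A2. Let $\Theta_\beta\subset\Theta$ be the subclass in which the following holds.

**A4:** $C(x)=(R-x)^\gamma H(x)$ on $[R-\eta,R]$, where $H$ has Hölder norm of order $\beta>0$ at most $A$.

The two parts of $\sigma(\delta)$ are equal at $\delta_*=n^{-(1-\alpha)/(D+2\nu)}$. We refine $\hat R$ at this width.

**Step 4.** Put $b=r\delta_*$, $t=b(\lfloor r\hat R/b\rfloor-2)$ and $\hat z=(r\hat R-t)/b$. Let $\pi$ be the empirical distribution of the $y_{ij}$ over $\mathcal P$. Let $\Pi$ be the monic orthogonal polynomial of degree $\lceil\beta\rceil$ for $\pi$, and put $w_z(y)=(z-y)^{-\gamma}\Pi(y)$.

**Step 5.** Let $\tilde z$ minimize $|T(t,b;w_z)|$ over $|z-\hat z|\le1/\log n$, and return $\hat R_*=(t+b\tilde z)/r$. If Step 4 is undefined, return $\hat R$.

**Theorem 2.** *Suppose that $\alpha<1$, $q<0$, $\gamma>1/2$, and*
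$$
2s\ge D+2\nu-\tfrac12,\qquad 2\beta\ge\frac{\alpha(D+2\nu)}{1-\alpha}-q .
$$
*Then both parts of Theorem 1 hold with $\Theta_\beta$, $\hat R_*$ and*
$$
\delta_n^*=n^{-\frac\alpha2-\frac{(1-\alpha)(2-q)}{2D+4\nu}}
$$
*in place of $\Theta$, $\hat R$ and $\delta_n$.*

The lower bound is proved in a one-parameter family indexed by $R$. Thus $\hat R_*$ attains, with all nuisance functions unknown, the best rate available in that parametric family.

### 2.3 Practical issues

The estimator $\hat R$ uses $a$, $\gamma$ and the interval $[rR_1,rR_2]$. It depends on $\nu$ and $s$ only through the degree $p$, and it does not use $f$, $\tau$ or $A$. The refinement $\hat R_*$ also uses $\nu$ and $\beta$. The shift $K$ and the logarithmic factors were chosen to simplify the proofs, and we have not studied their finite-sample calibration. The next section removes the need to know $a$, $\gamma$ and $r$ when $\alpha>0$, at a logarithmic cost.

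## 3 Testing the Range

A usable test should keep its level without a bound on the unknown covariance. We obtain one by requiring several well-separated regions to agree in sign. This idea also underlies the convex-hull confidence intervals of Kuchibhotla et al. [18]. Fix a level $\epsilon\in(0,1)$.

**Step 1.** Put $k=\lceil60\log(4n^3/\epsilon)\rceil$ and $\ell=1/(2\lceil k^{1/D}\rceil)$. Choose cubes $B_1,\dots,B_k\subset\mathcal X$ of side $\ell$, at mutual distances at least $\ell$.

**Step 2.** Consider all $b=2^{-j}\in[n^{-3},1]$ and all multiples $t\in(0,\ell]$ of $b$. Mark $(t,b)$ if $T_B(t,b)>\Xi_B(t,b)$ for all $k$ cubes, or if $T_B(t,b)<-\Xi_B(t,b)$ for all $k$ cubes.

**Step 3.** Let $\underline t$ be the largest marked $t$, or zero if there is none. Reject the hypothesis that the correlation vanishes from distance $t_*$ onwards if $\underline t\ge t_*$.

**Theorem 3.** *(a) Let the design be arbitrary, and let $\mu$ satisfy the Hölder bound in A3. Suppose that, given $X$, the errors are centred Gaussian with any covariance matrix whose $(i,j)$ entry vanishes when $d_{ij}\ge t_*>0$. Then, for every $n\ge2$,*
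$$
\mathrm P(\underline t\ge t_*\mid X)\le\epsilon .
$$

*(b) Suppose that model (1) holds with $\alpha>0$. Put $\zeta=3/q$ if $q>0$, and $\zeta=3/(2\gamma+1)$ otherwise. Then*
$$
\sup_\Theta\mathrm P\big(\underline t/r\le R-2\delta_n\log^\zeta n\big)\to0 .
$$

Part (a) allows nonstationary and heteroskedastic errors, and makes $\underline t$ a lower confidence bound for the distance at which the correlation vanishes. By part (b) and Theorem 1(b), this bound is optimal up to a logarithmic factor. The procedure uses only $\epsilon$, $p$ and the Hölder bound on $\mu$.

## 4 Application to Standard Covariance Models

The spherical model is proportional to $(R-x)_+^2(2R+x)$. For $D\le3$ it satisfies A1, A2 and A4 with $\nu=1/2$, $\gamma=2$ and any $\beta$, for suitable constants. In the plane, with $\mu$ twice continuously differentiable, Theorem 2 gives
$$
\hat R_*-R=O_p(n^{-1/2})\qquad\text{for every }\alpha\in[0,1).
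$$
Table 1 lists some fixed-domain rates. They are upper bounds for the individual models; our lower bounds concern the classes $\Theta$ and $\Theta_\beta$.

**Table 1.** Rates at $\alpha=0$, for twice continuously differentiable $\mu$.

| Model | $D$ | $\nu$ | $\gamma$ | $q$ | $\hat R$ | $\hat R_*$ |
|---|---|---|---|---|---|---|
| Triangular | 1 | 1/2 | 1 | −1 | $n^{-2/3}$ | $n^{-3/4}$ |
| Spherical | 2 | 1/2 | 2 | −1 | $n^{-2/5}$ | $n^{-1/2}$ |
| Spherical | 3 | 1/2 | 2 | −3 | $n^{-2/5}$ | $n^{-5/8}$ |

Next consider the generalized Wendland functions, supported on $[0,1]$ and given by
$$
\varphi_{m,0}(x)=(1-x)^m,\qquad\varphi_{m,\kappa}(x)\propto\int_x^1u(u^2-x^2)^{\kappa-1}(1-u)^m\,du\quad(\kappa>0).
$$
Put $m_0=\kappa+(D+1)/2$. For $m\ge m_0$ they are covariance functions with spectral density $O(\|\omega\|^{-2m_0})$ [9]. Also $\varphi_{m,\kappa}(x)\asymp(1-x)^{m+\kappa}$ as $x\uparrow1$. Hence $\nu=\kappa+1/2$, $\gamma=m+\kappa$ and $q=2(m-m_0-D/2)$, and Theorem 1(a) gives the following.

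**Corollary 1.** *Let $\alpha=0$ and let $C(x)$ be a positive multiple of $\varphi_{m,\kappa}(x/R)$, with $R\in[R_1,R_2]$ and $m_0\le m<m_0+D/2$. Suppose that $f$ and $\tau$ are as in A1, that A3 holds, and that $a$ is small enough for A2. Then*
$$
\hat R-R=O_p\big(n^{-2/(2m+2\kappa+1)}\big).
$$

For $D\le3$ and $m>m_0+D/2$, Bevilacqua et al. [9] showed that different radii, with suitably matched variances, give equivalent Gaussian measures. Corollary 1 shows that this fails for every admissible $m$ below their threshold.

## 5 Discussion

We have determined how accurately the range of Gaussian regression errors can be located under A1–A3. The answer depends on the roughness of the covariance at the origin and at the range, through the exponent $q$.

Several questions remain. First, A3 is sufficient for the trend to be harmless, but we have not found the rate for rougher trends. Second, the lower bounds use a positive nugget, so faster rates may be possible when it is known to be absent. Third, at $\alpha=q=0$ our impossibility result needs small $a$, and we do not know what happens for large $a$. Finally, the test in Section 3 needs many independent regions. A test with the same guarantees at $\alpha=0$ would require a different calibration.

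## Appendix

We use the following standard facts.

- **(F1)** For a polynomial of degree at most two in Gaussian variables, the $L^j$ norm is at most $j-1$ times the $L^2$ norm, for $j\ge2$ [19].
- **(F2)** If $Q$ is a cube of side $h$ and $F\in H^{\nu+D/2}(Q)$, there is a polynomial $P$ of degree $p$ with $\sup_Q|F-P|\lesssim h^\nu|F|_{H^{\nu+D/2}(Q)}$. The right side involves the Sobolev–Slobodeckij seminorm. This follows from [20], Sobolev embedding and scaling.
- **(F3)** We have $\mathcal F\phi(\omega)=\int\phi(x)x^{D-1}J(x\|\omega\|)\,dx$, where $J$ is smooth and bounded. For $x$ bounded away from zero, $J(x)=\operatorname{Re}\{e^{ix}h(x)\}$ with $|h^{(j)}(x)|\lesssim x^{-(D-1)/2-j}$ for every $j$ [21, Chapter VIII].

### A.1 Moments of the statistic

**Theorem A.1.** *Assume A1–A3. Let $\delta=b/r\in[\delta_n,1/\log n]$ and $t/r\in[R_1/2,0.6]$. Let $B=\mathcal X$ or, if $\alpha>0$, let $B$ be a cube of volume $|B|\asymp1/\log n$.*

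*There is a design event $\mathcal E$, with $\mathrm P(\mathcal E^c)\lesssim n^{-c}$, on which $\Xi_B\lesssim g^{2s}$. Moreover, for any $|w|\le1$ depending only on the design,*
$$
\mathrm E\big[I_{\mathcal E}\operatorname{Var}\{T_B(t,b;w)\mid X\}\big]\lesssim\sigma(\delta)^2/|B|+g^{4s}.
$$
*If $\alpha<1$, the same bound holds for the conditional variance itself on $\mathcal E$.*

*Proof. The design.* Let $\bar M=|B|n^{2-\alpha}\delta$, and let $\mathcal E$ be the intersection of three events.

- **(E1)** Every cube in $\mathcal X$ of volume $V\ge n^{-1}\log^2n$ contains $\asymp nV$ points. Every ball of radius $n^{-1/D}$ contains $\lesssim\log n$ points.
- **(E2)** Each index occurs in at most $\bar d\asymp n^{1-\alpha}\delta+\log n$ pairs of $\mathcal P$.
- **(E3)** Each of a fixed number of equal subintervals of $[t,t+b/2]$ contains $\asymp\bar M$ of the distances $d_{ij}$, $(i,j)\in\mathcal P$. In particular $M\asymp\bar M$.

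Binomial tail bounds give (E1), by a union bound over a grid of polynomial size. They give (E2) after conditioning on each point in turn.

A polynomial of degree $p$ on a cell exceeds half its maximum modulus on some subcube of side $cg$. So on (E1), the Gram matrix of the rescaled monomials in each cell contained in $\mathcal X$ has eigenvalues $\asymp ng^D$. All fits are then unique, and $|u_{ik}^\pm|\lesssim1/(ng^D)$. Consequently the matrices $U^\pm=(u_{ik}^\pm)$ have bounded operator norm, $m_i^\pm\lesssim g^s$, and $\Xi_B\lesssim g^{2s}$.

Without the uniqueness requirement, each count in (E3) is a $U$-statistic with mean $\asymp\bar M$ and variance $\lesssim\bar M(1+n^{1-\alpha}\delta)$. By Chebyshev's inequality, it falls below half its mean or exceeds twice its mean with probability $\lesssim1/\bar M+1/(n|B|)$. This is $O(n^{-c})$, because $\delta\ge\delta_n$ implies $\bar M\ge|B|n^{2\gamma/(2\gamma+1)}$. Note also that $\bar d\lesssim\sqrt M$ on $\mathcal E$.

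*Decomposition.* Work conditionally on a design in $\mathcal E$. Write $\hat\varepsilon^\pm=\bar\mu^\pm+\xi^\pm$, where $\bar\mu^\pm$ is the mean. Let $\Lambda$ be the larger of the operator norms of $\operatorname{Cov}(\xi^-)$ and $\operatorname{Cov}(\xi^+)$. Let $W$ have entries $w(y_{ij})$ on $\mathcal P$ and zero elsewhere, so that $\|W\|_F^2\le M$. Then
$$
MT_B=(\bar\mu^-+\xi^-)^TW(\bar\mu^++\xi^+).
$$
Each of the two linear terms has variance $\lesssim\Lambda g^{2s}\bar dM$. For a standard normal vector $Z$ and any matrix $G$, $\operatorname{Var}(Z^TGZ)\le2\|G\|_F^2$. So the quadratic term has variance at most $2\Lambda^2M$.

*The case $\alpha<1$.* We claim that
$$
\Lambda\lesssim1+ng^D(g/r)^{2\nu}.\tag{A.1}
$$
The nugget contributes at most $\tau^2\|I-U^\pm\|^2\lesssim1$. For the correlated part, rescale space by $1/r$. A linear combination $\sum_i\lambda_i\xi_i^\pm$ then integrates the field against a signed measure $\Gamma=\sum_Q\Gamma_Q$, where $\Gamma_Q$ collects the terms with $X_i\in Q$.

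Each $\Gamma_Q$ annihilates polynomials of degree $p$ and is supported in a cube $Q^*$ of side $(K+1)g/r$. These cubes have bounded overlap. The total variation of $\Gamma_Q$ satisfies $\|\Gamma_Q\|^2\lesssim ng^D\sum_{X_i\in Q}\lambda_i^2$. By (F2) and Cauchy–Schwarz, for every Schwartz function $F$,
$$
\Big|\int F\,d\Gamma\Big|\lesssim(g/r)^\nu\sum_Q\|\Gamma_Q\|\,|F|_{H^{\nu+D/2}(Q^*)}\lesssim(g/r)^\nu(ng^D)^{1/2}\|\lambda\|\,\|F\|_{H^{\nu+D/2}(\mathbb R^D)} .
$$
This bounds the norm of $\Gamma$ in $H^{-\nu-D/2}$. By A1, the variance of the integral of the field against $\Gamma$ is at most a constant times the square of that norm. This proves (A.1).

If $g=b$, then (A.1) reads $\Lambda\lesssim1+n^{1-\alpha}\delta^{D+2\nu}$. If $g>b$, then $ng^D=\log^3n$ and $g/r\le n^{-c}$, so $\Lambda\lesssim1$. In both cases $\Lambda^2/M\lesssim\sigma(\delta)^2/|B|$. The linear terms contribute
$$
\Lambda g^{2s}\bar d/M\lesssim g^{2s}\Lambda/\sqrt M\le g^{4s}+\Lambda^2/M
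$$
to the variance of $T_B$, as required.

*The case $\alpha=1$.* Here $ng^D=\log^3n$ and $\bar d\lesssim\log n$. Let $\Sigma$ be the error covariance matrix, and let $n_i$ count the points within distance $r$ of $X_i$. Diagonal dominance gives $\Sigma\preceq A'\operatorname{diag}(n_i)$ for a constant $A'$. Hence $\|\Sigma\|$ and $\Lambda$ are $\lesssim\log n$, and the linear terms contribute $o(1/M)$.

The quadratic term has matrix $G=\Sigma^{1/2}(I-U^-)^TW(I-U^+)\Sigma^{1/2}$. By Cauchy–Schwarz,
$$
\|WU^+\|_F^2+\|(U^-)^TW\|_F^2\lesssim M\bar d/(ng^D)\lesssim M/\log^2n .
$$
Therefore
$$
\|G\|_F^2\lesssim\|\Sigma^{1/2}W\Sigma^{1/2}\|_F^2+M\lesssim\sum_{\mathcal P}n_in_j .
$$
Given $X_i$ and $X_j$, the counts $n_i$ and $n_j$ have bounded second moments. So the last sum has expectation $\lesssim\bar M$. Dividing by $M^2\asymp\bar M^2$ completes the proof. ∎

### A.2 Upper bounds

**Proof of Theorem 1(a).** If $\alpha=0$ and $q\ge0$, then $\delta_n\ge1$ and the claim is trivial. Otherwise $\delta_n\lesssim n^{-c}$.

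Say that $(t,b)$ *errs* if it rejects although $rR\le t$, or fails to reject although $t+b\le rR\le t+4b$. In the first situation, all covariances in (3) vanish. In the second, A2 and continuity show that they have a common sign and modulus at least $a(\delta/2)^\gamma$, where $\delta=b/r$.

For $\delta\in[\delta_n,1/\log n]$ we have $\delta^\gamma\ge n^{-2\gamma/(2\gamma+1)}$, so A3 gives
$$
g^{2s}\delta^{-\gamma}\le r^{2s}\delta^{2s-\gamma}+n^{-1/(2\gamma+1)}\log^3n=o(1).\tag{A.2}
$$
By (3), Theorem A.1 and Chebyshev's inequality,
$$
\mathrm P\{(t,b)\text{ errs}\}\lesssim u(\delta):=v(\delta)+r^{4s}\delta^{4s-2\gamma}+n^{-c}.
$$
If $\alpha<1$, then (F1) improves this to $u(\delta)^j+n^{-c}$ for every fixed $j$.

Step 1 makes $O(\log n)$ decisions at $\delta=1/\log n$. If $\alpha>0$, then $u(\delta)\lesssim n^{-c}$. If $\alpha=0$, then $q<0$ and $u(\delta)\lesssim(\log n)^{-c}$, and we take $j$ large. In either case, with probability tending to one none of these decisions errs. Then no grid point $t\ge rR$ rejects, while the grid point with $t+b_0\le rR<t+2b_0$ does. Hence $rR\in[t_0,t_0+2b_0]$.

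Suppose that $rR\in[t_{l-1},t_{l-1}+4b_l]$ and that neither decision at level $l$ errs. For $j=1,2$, rejection at $t_{l-1}+jb_l$ implies $rR>t_{l-1}+jb_l$. Non-rejection implies $rR<t_{l-1}+(j+1)b_l$. It follows that $rR\in[t_l,t_l+2b_l]$. The later increments sum to at most $2b_l$, so $r\hat R$ lies in the same interval, whatever happens at later levels.

As long as the induction holds, the points examined at level $l$ are among the at most seven multiples of $b_l$ within $3b_l$ of $rR$. These points are nonrandom. Therefore, for $L\ge1$,
$$
\mathrm P(|\hat R-R|>4L\delta_n)\lesssim o(1)+\sum_{l:\ b_l/r\ge L\delta_n}u(b_l/r).
$$
By (4), the terms $n^{\alpha-2}\delta^{-2\gamma-1}$ sum to $O(L^{-2\gamma-1})$. The terms $n^{-\alpha}\delta^{-q}$ sum to $O(L^{-q})$ if $q>0$, to $O(n^{-\alpha}\log n)$ if $q=0$, and to $O(\log^qn)$ if $q<0$. The remaining terms sum to $o(1)$. This proves the claim. ∎

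**Proof of the upper bound in Theorem 2.** Put $z_0=(rR-t)/b$. We have
$$
(\delta_n/\delta_*)^{2\gamma+1}\asymp v(\delta_*)\asymp n^{-\alpha}\delta_*^{-q}\le n^{-c}.
$$
By Theorem 1(a), with probability tending to one, $|\hat z-z_0|\le1/\log n$, $z_0\in[1,4]$, and $t$ is one of three nonrandom values. It suffices to treat each of these values separately, on its event $\mathcal E$.

Here $g=b$, and the conditions on $s$ give $g^{2s}\le r^{D/2}\delta_*^{D+2\nu-1/2}\le\sigma(\delta_*)$. Define
$$
F(z)=\int w_z(y)\,C\{(t+by)/r\}\,d\pi(y).
$$
The zeros of $\Pi$ lie in $[0,1/2]$, so $w_z$ and $\partial_zw_z$ are bounded for $z\in[1,4]$. Apply (3) and Theorem A.1 to $w_1$ and to $\partial_zw_z$, and integrate over $z$. This gives
$$
\sup_{1\le z\le4}|T(t,b;w_z)-F(z)|=O_p\{\sigma(\delta_*)\}.\tag{A.3}
$$

By A4,
$$
C\{(t+by)/r\}=\delta_*^\gamma(z_0-y)^\gamma\{P(y)+O(\delta_*^\beta)\},
$$
where $P$ is a polynomial of degree less than $\lceil\beta\rceil$ and $P=H(R)+o(1)$ uniformly on $[0,1/2]$. Since $\int\Pi P\,d\pi=0$, a Taylor expansion in $z$ gives, uniformly for $|z-z_0|\le2/\log n$,
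$$
F(z)=-\delta_*^\gamma(z-z_0)\Big\{\gamma H(R)\int\frac{\Pi(y)}{z_0-y}\,d\pi(y)+o(1)\Big\}+O(\delta_*^{\gamma+\beta}).\tag{A.4}
$$

The function $\{\Pi(z_0)-\Pi(y)\}/(z_0-y)$ is a polynomial in $y$ of lower degree than $\Pi$. Orthogonality therefore gives
$$
\int\frac{\Pi(y)}{z_0-y}\,d\pi=\frac1{\Pi(z_0)}\int\frac{\Pi(y)^2}{z_0-y}\,d\pi\gtrsim\int\Pi^2d\pi .
$$
Divide $[0,1/2]$ into $4\lceil\beta\rceil+1$ equal intervals. One of them is at least its own length away from every zero of $\Pi$, and by (E3) it has $\pi$-mass $\gtrsim1$. So $\int\Pi^2d\pi\gtrsim1$. Also $|H(R)|\ge a$ by A2.

Now $|T(t,b;w_{\tilde z})|\le|T(t,b;w_{z_0})|$. Together with (A.3) and (A.4), this yields
$$
|\tilde z-z_0|=O_p\{v(\delta_*)^{1/2}+\delta_*^\beta\}.
$$
The condition on $\beta$ says that $\delta_*^\beta\lesssim v(\delta_*)^{1/2}$. Finally, $|\hat R_*-R|=\delta_*|\tilde z-z_0|$ and $\delta_*v(\delta_*)^{1/2}\asymp\delta_n^*$. All bounds are uniform over $\Theta_\beta$. ∎

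**Proof of Theorem 3.** (a) Condition on $X$. A centred Gaussian polynomial of degree at most two can be written as
$$
V=\sum_l\{\lambda_l(Z_l^2-1)+\theta_lZ_l\},
$$
with independent standard normal $Z_l$. Its variance is $\sum(2\lambda_l^2+\theta_l^2)$, and its fourth cumulant is $48\sum(\lambda_l^4+\lambda_l^2\theta_l^2)$. Hence $\mathrm EV^4\le15(\mathrm EV^2)^2$, and Hölder's inequality gives $\mathrm E|V|\ge(\mathrm EV^2/15)^{1/2}$. On the other hand,
$$
\mathrm E|V|=2\,\mathrm E\{-VI(V<0)\}\le2\{\mathrm EV^2\,\mathrm P(V<0)\}^{1/2}.
$$
So $\mathrm P(V>0)\le59/60$. This also holds trivially when $V=0$, and it applies equally to $-V$.

If $t_*\le t\le\ell$, the data in different cubes are independent, and $|\mathrm E(T_B\mid X)|\le\Xi_B$ by (3). The pair $(t,b)$ is therefore marked with probability at most $2e^{-k/60}$. There are at most $2n^3$ pairs, so the total probability is at most $4n^3e^{-k/60}\le\epsilon$.

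(b) Choose a dyadic $b$ such that $\delta=b/r\in(\frac12\delta_n\log^\zeta n,\ \delta_n\log^\zeta n]$. Choose a multiple $t$ of $b$ with $t+b\le rR<t+2b$. Since $\alpha>0$, this pair is examined in Step 2 for large $n$.

The covariances in (3) have a common sign and modulus at least $a(\delta/2)^\gamma$. By (A.2), $g^{2s}\lesssim n^{-c}\delta^\gamma$. Each cube has volume $\asymp1/k$. By Theorem A.1, Chebyshev's inequality and a union bound over the cubes, the pair is unmarked with probability
$$
\lesssim k^2v(\delta)+kn^{-c}\lesssim\log^2n\,(\log^{-3}n+n^{-c})\to0 .
$$
When it is marked, $\underline t\ge t>rR-2b$. ∎

### A.3 Lower bounds

We first verify (2). By Fourier inversion, A1 and (F3), a $j$th-order difference of $C$ with step $\delta$, at arguments bounded away from zero, is
$$
\lesssim\int\min(1,\delta\|\omega\|)^j(1+\|\omega\|)^{-D-2\nu-(D-1)/2}\,d\omega\lesssim\delta^{2\nu+(D-1)/2}
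$$
for large $j$. The difference formed at $R-\delta,R,R+\delta,\dots$ equals $\pm C(R-\delta)$. Comparing with A2 as $\delta\to0$ gives (2).

From now on take $f=1$, $\mu=0$ and $\tau=1$. Multiply a Matérn covariance of order $\nu$ by the self-convolution of a smooth radial function with small support, as in covariance tapering [22]. This convolves the Matérn spectral density with a nonnegative Schwartz function. After scaling, we obtain a covariance $C_*$ supported in $[0,R_1/4]$ whose transform $S_*=\mathcal FC_*$ satisfies
$$
S_\circ(\omega):=c_*(1+\|\omega\|^2)^{-\nu-D/2}\le S_*(\omega)\le\tfrac A2(1+\|\omega\|)^{-D-2\nu}
$$
for some $c_*>0$.

For a function $\phi$, let $\Delta_\phi$ be the matrix $(\phi(d_{ij}/r))_{i,j}$. Put $\Sigma_*=I+\Delta_{C_*}$ and define the seminorm
$$
N(\phi)=\big(\mathrm E\|\Sigma_*^{-1/2}\Delta_\phi\Sigma_*^{-1/2}\|_F^2\big)^{1/2}.
$$
Call $\phi$ a *bump of width* $\lambda\le1$ if it is supported in a subinterval of $[R_1/2,R_2]$ of length $\lesssim\lambda$, and $|\phi^{(j)}|\lesssim\lambda^{-j}$ for every $j\ge0$.

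**Lemma A.2.** *A bump of width $\lambda$ satisfies, for every $j$,*
$$
|\mathcal F\phi(\omega)|\lesssim\lambda(1+\|\omega\|)^{-(D-1)/2}(1+\lambda\|\omega\|)^{-j},\qquad N(\phi)\lesssim1/\sigma(\lambda).
$$

*Proof.* The first bound follows from (F3) by integrating by parts $j$ times.

Since $\Sigma_*\succeq I$ and $\phi(0)=0$,
$$
N(\phi)^2\le\mathrm E\sum_{i\ne j}\phi(d_{ij}/r)^2\lesssim n^{2-\alpha}\lambda .
$$

For a second bound, put $L_0=2+1/r$ and $\Omega=(2\pi/L_0)\mathbb Z^D$. By Poisson summation,
$$
\phi(d_{ij}/r)=L_0^{-D}\sum_{\omega\in\Omega}\mathcal F\phi(\omega)\,e^{i\omega^T(X_i-X_j)/r},\tag{A.5}
$$
and the same formula holds for $C_*$. Let $F$ be the matrix with rows indexed by $k$, columns indexed by $\omega$, and entries $\{L_0^{-D}S_*(\omega)\}^{1/2}e^{i\omega^TX_k/r}$. Then $\Sigma_*=I+FF^*$ and $\Delta_\phi=F\operatorname{diag}(\mathcal F\phi/S_*)F^*$. As $\Sigma_*^{-1/2}F$ is a contraction,
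$$
N(\phi)^2\le\sum_\Omega\Big(\frac{\mathcal F\phi}{S_*}\Big)^2\lesssim n^\alpha\lambda^2\int\frac{(1+\|\omega\|)^{D+1+4\nu}}{(1+\lambda\|\omega\|)^{2j}}\,d\omega\lesssim n^\alpha\lambda^{1-2D-4\nu}
$$
for large $j$. The smaller of the two bounds is $\asymp\sigma(\lambda)^{-2}$. ∎

Let $\chi$ be smooth and nonincreasing, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. For $R\in[R_1,R_2]$ and $\lambda\le\eta$, define
$$
\psi_{R,\lambda}(x)=(R-x)_+^\gamma\,\chi\{(R-x)/\lambda\}.
$$
Telescoping $\chi$ over the widths $\lambda_l=2^{-l}\lambda$ gives
$$
\psi_{R,\lambda}=\sum_{l\ge0}\lambda_l^\gamma\phi_l,\tag{A.6}
$$
where $\phi_l$ is a bump of width $\lambda_l$ supported in $[R-2\lambda_l,R-\lambda_l/2]$. Summing the first bound of Lemma A.2 and using (2), we get
$$
|\mathcal F\psi_{R,\lambda}(\omega)|\lesssim(1+\|\omega\|)^{-\gamma-(D+1)/2}\lesssim S_\circ(\omega).\tag{A.7}
$$

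For small $a$, every covariance used below therefore has a transform within $S_\circ/2$ of $S_*$, and so satisfies A1. Its covariance matrix lies between $\Sigma_*/2$ and $3\Sigma_*/2$. The Gaussian formula for the Kullback–Leibler divergence then gives
$$
\mathrm{KL}(\mathrm P_{C_1},\mathrm P_{C_0})\lesssim N(C_1-C_0)^2\tag{A.8}
$$
for any two of these covariances. To prove a testing bound, it suffices to find a null and an alternative, or mixtures of them, at total variation distance at most $1/2$.

**Proof of Theorem 1(b), unless $\alpha=q=0$.** Let $\delta=c\delta_n$ and
$$
C_0=C_*+2^\gamma a\,\psi_{R_0,\eta},\qquad C_1=C_0+a\,\psi_{R_0+\delta,2\delta}.
$$
Their ranges are $R_0$ and $R_0+\delta$, and $C_0$ clearly satisfies A2. For $C_1$, the last term supplies the required bound when $R_0+\delta-x\le2\delta$. Otherwise $R_0-x\ge(R_0+\delta-x)/2$, and $C_0$ supplies it.

By (A.6) and Lemma A.2,
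$$
N(C_1-C_0)\lesssim\sum_{l\ge0}v(2^{1-l}\delta)^{-1/2}.
$$
By (4), this is $\lesssim(n^{2-\alpha}\delta^{2\gamma+1})^{1/2}$. If $q>0$, it is also $\lesssim(n^\alpha\delta^q)^{1/2}$. One of these bounds is small when $c$ is small. Now apply (A.8) and Pinsker's inequality. ∎

**Proof of the lower bound in Theorem 2.** The covariances $C_R=C_*+a\psi_{R,\eta}$ satisfy A2 and A4 with $H=a$. In (A.6), the derivative of $\phi_l$ with respect to $R$ is $\lambda_l^{-1}$ times a bump of width $\lambda_l$. Hence
$$
N(C_{R_0+\delta}-C_{R_0})\lesssim\delta\sum_l\min\big\{(n^{2-\alpha}\lambda_l^{2\gamma-1})^{1/2},\ (n^\alpha\lambda_l^{q-2})^{1/2}\big\}.
$$
Since $\gamma>1/2$ and $q<0$, the terms decrease geometrically on both sides of $\lambda_l\asymp\delta_*$. At that width they have order $1/\delta_n^*$. So the right side is $\lesssim\delta/\delta_n^*$. Take $\delta=c\delta_n^*$, and apply (A.8) and Pinsker's inequality. ∎

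**Proof of Theorem 1(b) when $\alpha=q=0$.** We mix over $R$ and use a second-moment calculation of the kind familiar from Gaussian multiplicative chaos [23]. Write $\psi_R=\psi_{R,\eta}$ and take $C_R=C_*+a\psi_R$. Here $L_0=3$.

By (A.5), the data can be generated in two stages. First draw a periodic Gaussian field with spectrum $S_\circ+a\mathcal F\psi_R$ on $\Omega$. Then evaluate it at the design points and add independent noise whose law does not depend on $R$. It suffices to compare the laws of the periodic field.

We may replace $\mathcal F\psi_R$ by $\chi(2^{-k}\|\omega\|)\mathcal F\psi_R$, provided our bounds are uniform in $k$. Indeed, for fixed $n$ the covariance matrices of the data dominate $I$ and converge uniformly as $k\to\infty$, so their laws converge in total variation.

Let $\mathrm P_\circ$ be the law of the field with spectrum $S_\circ$. Under $R$, the variances of its independent real Fourier coefficients are multiplied by $1+\theta_R(\omega)$, where
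$$
\theta_R(\omega)=a\,\chi(2^{-k}\|\omega\|)\,\mathcal F\psi_R(\omega)/S_\circ(\omega).
$$
Since $q=0$, (A.7) gives $|\theta_R(\omega)|\lesssim a(1+\|\omega\|)^{-D/2}$. The likelihood ratios $\mathcal L_R$ with respect to $\mathrm P_\circ$ therefore satisfy
$$
\mathrm E_\circ(\mathcal L_R\mathcal L_{R'})=\prod_\Omega(1-\theta_R\theta_{R'})^{-1/2}\le\exp\Big\{\frac12\sum_\Omega\theta_R\theta_{R'}+O(a^4)\Big\}.\tag{A.9}
$$

Put $\chi_0(\omega)=\chi(\|\omega\|)^2$ and $\chi_l(\omega)=\chi(2^{-l}\|\omega\|)^2-\chi(2^{1-l}\|\omega\|)^2$ for $l\ge1$. Then
$$
\sum_\Omega\theta_R\theta_{R'}=a^2\sum_{l=0}^kG_l,\qquad G_l=\sum_\Omega\chi_l\,\mathcal F\psi_R\,\mathcal F\psi_{R'}\,S_\circ^{-2},
$$
and $|G_l|\lesssim1$. We claim that, for $l\ge1$,
$$
|G_l|\lesssim2^{-l}/|R-R'|.\tag{A.10}
$$

Let $F_l$ be the function on $\mathbb R^D$ with Fourier transform $\chi_lS_\circ^{-2}$. Regarding $\psi_R$ as a radial function on $\mathbb R^D$, Poisson summation gives
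$$
G_l=3^D\sum_{j\in\mathbb Z^D}(\psi_R*\psi_{R'}*F_l)(3j).
$$
The function $\psi_R*\psi_{R'}$ is bounded and supported in the unit ball. Also $|F_l(x)|\lesssim2^{l(3D+4\nu)}(1+2^l\|x\|)^{-m}$ for every $m$. So the terms with $j\ne0$ contribute $O(2^{-l})$.

The term with $j=0$ is a constant multiple of $\int\chi_l\,\mathcal F\psi_R\,\mathcal F\psi_{R'}\,S_\circ^{-2}\,d\omega$. For $\xi=\|\omega\|\ge1$, (F3) gives $\mathcal F\psi_R=\operatorname{Re}\{e^{iR\xi}p_R(\xi)\}$, where
$$
p_R(\xi)=\int\psi_R(x)\,x^{D-1}h(x\xi)\,e^{i(x-R)\xi}\,dx .
$$
Insert (A.6) and integrate by parts as in Lemma A.2. Differentiating in $\xi$ multiplies the bound for a bump of width $\lambda$ by $O(\lambda+1/\xi)$. Summing over the widths gives
$$
|p_R(\xi)|+\xi|p_R'(\xi)|\lesssim\xi^{-\gamma-(D+1)/2}.
$$
In polar coordinates, the $j=0$ term is thus a sum of integrals over $\xi\asymp2^l$ with phases $e^{i(R\pm R')\xi}$. Their amplitudes are compactly supported and $O(\xi^{-1})$, with derivatives $O(\xi^{-2})$. One integration by parts proves (A.10).

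It follows that $\sum_l|G_l|\lesssim1+\log(1/|R-R'|)$. Let $R$ and $R'$ be independent and uniform on a fixed interval $I$, and let $\bar{\mathrm P}_I$ be the corresponding mixture. By (A.9), for a constant $A'$ independent of $k$ and of small $a$,
$$
1+\chi^2(\bar{\mathrm P}_I,\mathrm P_\circ)\le e^{A'a^2}\,\mathrm E|R-R'|^{-A'a^2}.
$$
The right side tends to one as $a\to0$. Apply this with $I=[R_0-2c,R_0]$ and with $I=[R_0+2c,R_0+4c]$, where $c$ is small enough for both to lie in $[R_1,R_2]$. For small $a$, the two mixtures are within $1/2$ of each other in total variation, for every $n$. Since $\delta_n\le2$, this completes the proof. ∎
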